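# Gradient Estimation for LLM-Embedded Simulation Without Score Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a large language model (LLM) makes the decisions inside a simulator, finite-difference gradients with radius $c$ can have variance of order $c^{-2}$. Jin and Gao (2026) reduce this to $O(c^{-1})$ by coupling the decisions and to $O(1)$ by conditioning on their first disagreement. Both methods read the LLM's action probabilities. We ask how many sampled actions it takes to replace those probabilities. Consider $m$ behavioral events, $K$ actions, and a target variance $V$ for the estimated loss difference. We show that the best coupling with exact marginals needs $\Theta(m^2K/V)$ sampled actions. We then construct an unbiased estimator that amplifies the difference between the two behavioral laws instead of coupling them. It uses at most three trajectory pairs and $O(mK\log^3(2m)/V)$ sampled actions on average. Up to logarithmic factors, no unbiased estimator with a bounded number of trajectories does better. The estimator recovers bounded gradient variance, and the replication complexity of first-switch conditioning, without access to scores or seeds.

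## 1 Introduction

An LLM-embedded simulator combines conventional physical dynamics with decisions sampled from a language model. Such a simulator is hard to differentiate, so policy gradients are estimated by comparing runs at nearby policies. This is called coordinate-wise gradient estimation (CGE). With independent behavioral sampling (I-CGE), the two runs can take different actions however close the policies are.

Jin and Gao (2026) control this noise through an interface that returns action scores. They couple the two action distributions maximally (MS-CGE), and then condition on the first action switch (FS-CGE). Many deployed models, however, return only a sampled reply. Even token probabilities do not give action probabilities when the action is parsed from a long reply.

One thing that remains possible is to sample the same prompt repeatedly. Repeated draws need no new physical simulation, and they can share the processing of the prompt. We ask how many such draws buy the variance reduction that scores provide. For a fixed horizon, one can simply insert empirical frequencies into FS-CGE. The difficulty is that every frequency vector carries sampling error, and these errors accumulate over the events.

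The table summarizes the answer for losses in $\{-1,1\}$. Here $V$ is a small target variance for the estimated loss difference, and $s=O(c)$ bounds the sum of the event-wise total variation distances.

| Method | Trajectory pairs | Expected draws | Range |
|---|---|---|---|
| Averaged I-CGE | $O(1/V)$ | $O(m/V)$ | all $V$ |
| Best coupling | $1$ | $\Theta(m^2K/V)$ | $V\gtrsim s$ |
| Amplified sampling | at most $3$ | $mK/V$, up to logarithms | $V\gtrsim s^2\log^2(2m)$ |

This paper makes three contributions.

- We construct CGE with amplified sampling (AS-CGE). It is exactly unbiased for the central difference, and its variance stays bounded as $c\to0$. In projected stochastic approximation it needs $O(d^2\epsilon^{-2})$ replications, against the $O(d^3\epsilon^{-3})$ bound for I-CGE.
- We prove that every exact coupling of the two trajectories has a cost quadratic in the horizon, even if it looks ahead or revises earlier actions. The bound is asymptotically tight within a factor of two.
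- We prove that AS-CGE is optimal in $m$, $K$ and $V$, up to logarithmic factors, among all unbiased estimators that evaluate a bounded number of losses.

**Related work.** Exact couplings can be built from samples. Beigi et al. (2025) match empirical samples coordinate by coordinate. For one pair of distributions, the preprint *Sample-Only Coupling with a Retained Draw* (2027) shows that the least mismatch probability with at most $H$ draws per side is the expected empirical total variation distance $M_H$. It attains this value while reading $1+\sum_{t=1}^{H-1}M_t$ pairs of draws on average. For nearby distributions this already gives the order of our coupling upper bound, and we claim no priority for one-event couplings. Price et al. (2026) use the same access model to estimate the total variation distance itself.

Our elementary test is a Bernoulli factory in the sense of Keane and O'Brien (1994). Its acceptance rule has the generalized Barker form of Agrawal et al. (2023), and we use it in the usual rejection scheme for maximal couplings (Jacob et al., 2020). Nacu and Peres (2005) and Huber (2016) amplify an unknown probability under the promise that the result stays below one. Our amplified vectors can have negative entries, so we need a signed version.

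Amplifying a small effect and extrapolating back is familiar from quantum error mitigation, as is sampling from signed kernels (Temme et al., 2017). We interpolate with the formula of Riesz (1914), which also appears in parameter-shift rules (Wierichs et al., 2022). We remove the remaining bias by randomization, following Rhee and Glynn (2015). The lower bounds start from the sequential information inequality of Wolfowitz (1947). The second one also uses a degree-one Fourier argument, as in O'Donnell and Servedio (2007), and the smoothing of the maximum norm used by Nemirovski (2000).

Section 2 gives the model, Section 3 the estimators, and Section 4 the results. Section 5 concludes, and the appendix contains the proofs.

## 2 Problem Formulation

*Notation.* We write $\mathbf 1_a$ for the unit mass at $a$, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\|Y\|_{L^2}=(\mathbb E|Y|^2)^{1/2}$. Throughout, $D=\lceil\log_2(2m)\rceil$.

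The simulator has $m$ ordered behavioral events and an action set $\mathcal A$ of size $K\ge2$. Its expected loss $J$ is to be minimized over a closed convex set $\Theta\subseteq\mathbb R^d$. Fix a policy $\theta$, a coordinate $j$ and a radius $0<c\le c_0$. The signs $\pm$ refer to the policies $\theta\pm c\,\mathbf e_j$.

The two simulations share their physical randomness $\xi$. Given $\xi$, an action sequence $x\in\mathcal A^m$ determines the action distributions $p_e^\pm(\cdot\mid x_{<e})$ and the losses $L^\pm(x)$. With $P^\pm(x)=\prod_ep_e^\pm(x_e\mid x_{<e})$, the central difference is
$$
D_{j,c}J(\theta)=\frac1{2c}\,\mathbb E_\xi\sum_x\big(P^+(x)L^+(x)-P^-(x)L^-(x)\big).
$$
The distributions $p_e^\pm$ are never observed. A *draw* is one independent sample from one of them, and $N$ denotes the number of draws.

**Assumption 1.** On the $c_0$-neighborhood of $\Theta$, the gradient $\nabla J$ is $L_J$-Lipschitz and $J\ge J_{\inf}$.

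**Assumption 2.** For all $\xi,x,x'$, we have $|L^+(x)-L^-(x)|\le L_fc$ and $|L^+(x)-L^+(x')|\le B$.

**Assumption 3.** Let $\delta_e(x)=\mathrm{TV}\big(p_e^+(\cdot\mid x_{<e}),p_e^-(\cdot\mid x_{<e})\big)$. For all $\xi$ and $x$, we have $\sum_e\delta_e(x)\le s:=Mc$, where $M>0$.

The constants are uniform in $\theta$, $j$ and $c$.

**Remark.** Only sequences in which each action has positive probability on at least one side matter, and both simulators must accept these. When the two kernels have the same support, as softmax kernels do, they are the common-action paths of Jin and Gao. Assumptions 2 and 3 then follow from the loss bound and Lipschitz pre-switch condition under which FS-CGE has bounded variance. We assume no lower bound on action probabilities, and the kernels may depend on the whole history.

## 3 Gradient Estimation

### 3.1 CGE with Ruin Coupling

Fix two contexts with action distributions $p^+$ and $p^-$, and an integer barrier $b\ge1$.

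A *minus test at $a$* draws once from $p^+$ and fails if the result is $a$. Otherwise it starts a counter at $1$. While the counter is strictly between $0$ and $b$, it draws $A^+\sim p^+$ and $A^-\sim p^-$ and adds $\mathbf 1\{A^-=a\}-\mathbf 1\{A^+=a\}$. The test succeeds if the counter ends at $b$.

A *minus trial* draws $a\sim p^-$ and runs a minus test at $a$. Plus tests and plus trials are defined with the sides exchanged. Let $r^\pm(a)$ be the probability that a $\pm$ trial draws $a$ and succeeds. Let $C^\pm$ be the expected number of draws in one such trial.

**Lemma 1.** For all $p^+$, $p^-$ and $a$:

1. $r^+-r^-=p^+-p^-$. In particular, $r^+$ and $r^-$ have the same total mass $\bar r$.
2. $r^-(a)\le(p^-(a)-p^+(a))_++p^-(a)(1-p^-(a))/b$.
3. $C^++C^-\le4+2K(b-1)$, and $C^\pm\le2Kb$.

A *landing* repeats plus trials until one succeeds and returns its action. It has law $r^+/\bar r$ and uses $C^+/\bar r$ draws on average. We request a landing only after a minus test has succeeded, so $\bar r>0$ whenever one is needed.

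The *ruin coupling* runs a minus trial and calls its action $A^-$. If the trial fails, it sets $A^+=A^-$. Otherwise it obtains $A^+$ by a landing. Then $A^-\sim p^-$, and $A^+$ has law $p^--r^-+r^+=p^+$.

Using this coupling at every event imitates MS-CGE. It can also cause up to about $1/b$ spurious switches per event. To keep the total small, $b$ must grow with $m$, and the cost becomes quadratic.

### 3.2 CGE with Amplified Sampling

Amplified sampling tolerates spurious switches at a constant fraction of the events, because they cancel in distribution. For $t\in\mathbb C$ and a real function $f$ on $\mathcal A^m$, define
$$
\kappa_{t,e}=\frac{p_e^++p_e^-}2+t\,\frac{p_e^+-p_e^-}2,
\qquad
F(t)=\sum_xf(x)\prod_e\kappa_{t,e}(x_e\mid x_{<e}).
$$
Then $F$ is a real polynomial of degree at most $m$, and $F(1)-F(-1)=\sum_x(P^+-P^-)(x)f(x)$. We estimate $F$ on a long interval $[-v,v]$, where $v\ge1$ is an integer, and interpolate back. This divides the noise by about $v/D$.

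**Weighted paths.** Suppose that at each prefix we can generate a random vector $\nu\in\mathbb C^{\mathcal A}$ with total mass $1$ and mean $\kappa_{t,e}$. A *weighted path* $(X,W)$ starts with $W=1$. At event $e$ it generates a fresh $\nu$ and selects $X_e=a$ with probability $|\nu(a)|/\|\nu\|_1$. It multiplies $W$ by $\|\nu\|_1\nu(a)/|\nu(a)|$ and applies $a$ to both simulators.

The weights multiply over $m$ events, so $\|\nu\|_1$ must be very close to $1$. Empirical frequencies from about $v^2$ draws do not ensure this, because their amplified noise creates negative mass on rare actions. Algorithm 1 creates negative mass only after repeated tests have confirmed a difference.

> **Algorithm 1. A signed estimate of $\kappa_t$ for real $|t|\le v$.** All tests use the barrier $b=12v$.
>
> 1. If $t<0$, exchange the two sides. Put $u=(1+|t|)/2$, so that $\kappa_t=p^-+u(p^+-p^-)$ and $u\le v$.
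> 2. Draw $A\sim p^-$ and run $vD$ minus tests at $A$. Let $S$ be the number of successes. With probability $u\min\{S,D\}/(vD)$, replace $A$ by a landing. Set $\nu=\mathbf 1_A$.
> 3. Repeat the following $v$ times, independently.
>    - Run a minus trial, with action $A^-$. If it fails, end this repetition.
>    - Draw $\ell$ uniformly from $\{0,\dots,vD-1\}$. Run new minus tests at $A^-$ until $D$ have succeeded or $\ell$ have been run.
>    - If $D$ have succeeded, call the trial *confirmed*, obtain $A^+$ by a landing, and add $(u/v)(\mathbf 1_{A^+}-\mathbf 1_{A^-})$ to $\nu$.
> 4. Return $\nu$.

**Lemma 2.** Let $\delta=\mathrm{TV}(p^+,p^-)$. Algorithm 1 uses at most $120Kv^2D$ draws on average, and
$$
\mathbb E\nu=\kappa_t,\qquad \mathbb E\|\nu\|_1^2\le\exp\Big(16v\delta+\frac2{3m}\Big).
$$

**Interpolation.** For $i=1,\dots,2D$, put
$$
\varphi_i=\frac{(2i-1)\pi}{2D},\qquad w_i=\frac1{4D^2\sin^2(\varphi_i/2)}.
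$$
The formula of Riesz (1914) states that every trigonometric polynomial $h$ of degree at most $D$ satisfies
$$
h'(\varphi)=D\sum_{i=1}^{2D}(-1)^{i+1}w_i\,h(\varphi+\varphi_i).\tag{1}
$$
Taking $h(\varphi)=\sin D\varphi$ at $\varphi=0$ shows that $\sum_iw_i=1$.

Let $\varphi_0=\arcsin(1/v)$. Draw $U$ uniformly from $[-\varphi_0,\varphi_0]$ and, independently, an index $I\sim w$. Set
$$
T=v\sin(U+\varphi_I),\qquad \omega=2\varphi_0D(-1)^{I+1}.
$$
The interpolation errors on monomials are deterministic numbers, which we collect in a function $\chi$:
$$
\varepsilon_k=1-(-1)^k-\mathbb E[\omega T^k],\qquad \chi(z)=\sum_{k=D+1}^m\varepsilon_kz^{-k}.
$$
The last path in Algorithm 2 corrects these errors. It is expensive, but it is rarely run.

> **Algorithm 2. One AS-CGE contribution.**
>
> 1. Draw $\xi$ and a path $X^0\sim P^-$, and apply its actions to both simulators. Put $Y_0=L^+(X^0)-L^-(X^0)$ and $f(x)=L^+(x)-L^+(X^0)$.
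> 2. Draw $(T,\omega)$. Generate a weighted path $(X^1,W^1)$ using Algorithm 1 with $t=T$. Put $Y_1=\omega W^1f(X^1)$.
> 3. With probability $1-m^{-2}$, put $Y_2=0$. Otherwise draw $Z$ uniformly from the circle $|z|=2v$ and generate a weighted path $(X^2,W^2)$ using
> $$\nu=\tfrac12(\hat p^++\hat p^-)+\tfrac12Z(\hat p^+-\hat p^-).$$
> Here $\hat p^\pm$ are the frequencies in $4Km^2v^2$ fresh draws per side at each event. Put $Y_2=m^2\operatorname{Re}\big(\chi(Z)W^2f(X^2)\big)$.
> 4. Return $G^{\mathrm{AS}}_j=(Y_0+Y_1+Y_2)/(2c)$.

One contribution uses at most three trajectory pairs and four loss evaluations. It needs no checkpoints.

## 4 Analysis of CGEs with Sampled Actions

### 4.1 Bias and Variance of AS-CGE

**Theorem 1.** Under Assumptions 2 and 3, for every integer $v\ge1$, we have $\mathbb E\,G_j^{\mathrm{AS}}=D_{j,c}J(\theta)$ and
$$
\|2c\,G_j^{\mathrm{AS}}\|_{L^2}\le L_fc+\frac{13BD\exp(8vs)}v,
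\qquad
\mathbb EN\le130\,mKv^2D.
$$
In particular, if $Mc\le1/8$ and $v=\lceil1/(8Mc)\rceil$, then
$$
\operatorname{Var}(G_j^{\mathrm{AS}})\le C_{\mathrm{AS}}^2:=\Big(\frac{L_f}2+200MBD\Big)^2,
\qquad
\mathbb EN\le\frac{9mKD}{(Mc)^2}.
$$

The mean and the first cost bound do not use Assumption 3, so a wrong guess of $M$ cannot introduce bias. Up to a numerical constant and the factor $D^2$, the variance bound has the form that Jin and Gao obtain for FS-CGE with scores.

### 4.2 The Cost of Coupling

For $s>0$, let $\mathcal C(s)$ be the class of simulators without physical randomness that satisfy Assumption 3 and have $L^+=L^-=f$ for some $f:\mathcal A^m\to\{-1,1\}$. The function $f$ is revealed only by evaluating it on complete sequences. Assumption 2 holds with $L_f=0$ and $B=2$.

A *procedure* may request draws at any prefixes, adaptively and in any order, and may use its own randomness. It must stop almost surely on every simulator in the class. A *coupler* is a procedure that evaluates no losses and returns $(X^+,X^-)$ with $X^\pm\sim P^\pm$ throughout $\mathcal C(s)$.

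**Theorem 2.** Let $0<\zeta<1$.

1. If a coupler has $\mathbb P(X^+\ne X^-)\le\zeta$ when all kernels are uniform, then on those kernels
$$
\mathbb EN\ge m^2(K-1)\frac{1-\zeta}\zeta.
$$
2. If $\zeta>s$, the event-wise ruin coupling with a suitable barrier has $\mathbb P(X^+\ne X^-)\le\zeta$ throughout $\mathcal C(s)$, and
$$
\mathbb EN\le4m+\frac{2m^2(K-1)}{\zeta-s}.
$$

Consequently, for $8s\le V\le1$, the least worst-case value of $\mathbb EN$ among couplers with $\operatorname{Var}(f(X^+)-f(X^-))\le V$ throughout $\mathcal C(s)$ is $\Theta(m^2K/V)$.

The ratio of the two bounds tends to $2$ as $\zeta\to0$ and $s/\zeta\to0$.

### 4.3 A Lower Bound for All Unbiased Estimators

The next result allows arbitrary weights, nonlinear use of the losses, and draws that depend on losses already observed.

**Theorem 3.** Consider a procedure that evaluates at most $n$ losses. Suppose that, throughout $\mathcal C(s)$, its output is unbiased for $\sum_x(P^+-P^-)(x)f(x)$ and has variance at most $V\le(4n\log_2K)^{-2}$. Then, on some simulator in $\mathcal C(s)$,
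$$
\mathbb EN\ge\frac{mK}{12\,n^2V\log_2K}.
$$

For comparison, suppose $(576Ds)^2\le V\le1$ and take $v=\lceil71D/\sqrt V\rceil$ in Theorem 1. Then $8vs\le1$. Hence $2c\,G_j^{\mathrm{AS}}$ has variance at most $V$ on $\mathcal C(s)$, with $n=4$ and
$$
\mathbb EN=O(mKD^3/V).
$$
Where both bounds apply, AS-CGE is optimal within a factor $O(D^3\log K)$. It is also cheaper than every coupler by a factor of order at least $m/D^3$.

### 4.4 Projected Stochastic Approximation

Let $\theta_{k+1}=\Pi_\Theta(\theta_k-\eta\hat g_k)$ with a fixed step size $0<\eta\le1/(2L_J)$. Each coordinate of $\hat g_k$ averages independent AS-CGE contributions. Stationarity is measured by $\mathcal G_\eta(\theta)=\eta^{-1}[\theta-\Pi_\Theta(\theta-\eta\nabla J(\theta))]$.

**Corollary 1.** Under Assumptions 1–3 and for small $\epsilon>0$, the iteration attains $\min_k\mathbb E\|\mathcal G_\eta(\theta_k)\|^2\le\epsilon$ with
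$$
O(C_{\mathrm{AS}}^2\,d^2\epsilon^{-2})\ \text{ replications and }\ O\big(mKD\,(C_{\mathrm{AS}}/M)^2\,d^3\epsilon^{-3}\big)\ \text{ expected draws.}
$$
The implied constants depend only on $L_J$, $\eta$ and $J(\theta_0)-J_{\inf}$.

The replication count has the same order in $d$ and $\epsilon$ as that of FS-CGE. When $L_f\le MB$, the draw count is within a factor $O(KD^3)$ of the $O(mB^2d^3\epsilon^{-3})$ bound for I-CGE.

## 5 Conclusion

Sampled actions suffice for bounded-variance gradient estimation in LLM-embedded simulation. Spending them on a coupling has a cost quadratic in the horizon. Spending them on amplification has a nearly linear cost, which is optimal up to logarithms.

Our constants are not optimized, so the advantage over coupling is established only for very long horizons, and we report no experiments. The model requires independent repeated draws, and the lower bounds use exact marginals or exact unbiasedness. Closing the logarithmic gap and treating biased estimators remain open.

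## Appendix A. Supporting Results and Proofs

### A.1 Proof of Lemma 1

Fix $a$. Put $\alpha=p^+(a)(1-p^-(a))$ and $\beta=p^-(a)(1-p^+(a))$, so that $\alpha-\beta=p^+(a)-p^-(a)$. A minus trial starts a counter for $a$ with probability $\beta$. At each step this counter rises with probability $\beta$ and falls with probability $\alpha$. For plus trials, exchange $\alpha$ and $\beta$.

If $\alpha=\beta=0$, no counter starts and $r^\pm(a)=0$. Otherwise the gambler's ruin formula gives
$$
r^+(a)=\frac{\alpha^b}{\Sigma},\qquad r^-(a)=\frac{\beta^b}{\Sigma},\qquad \Sigma=\sum_{i=0}^{b-1}\alpha^i\beta^{b-1-i}.
$$
The difference is $\alpha-\beta$, which proves part 1. The smaller of the two is at most $\min\{\alpha,\beta\}/b$. Since $\min\{\alpha,\beta\}\le p^-(a)(1-p^-(a))$, part 2 follows.

Let $\tau_a^\pm$ be the expected number of counter steps that a $\pm$ trial spends on $a$. Wald's identity gives
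$$
(\alpha-\beta)\tau_a^+=b\,r^+(a)-\alpha,\qquad(\beta-\alpha)\tau_a^-=b\,r^-(a)-\beta.
$$
If $\alpha\ne\beta$, subtraction yields $\tau_a^++\tau_a^-=b-1$. If $\alpha=\beta>0$, a started counter has mean duration $(b-1)/(2\alpha)$, and the same identity holds. Part 3 follows from $C^\pm=2+2\sum_a\tau_a^\pm$. ∎

### A.2 Proof of Lemma 2

For $p^-(a)>0$, let $y_a=r^-(a)/p^-(a)$ be the success probability of a minus test at $a$. Let $S_\ell$ count the successes in $\ell$ such tests. Define
$$
g(a)=p^-(a)\frac{\mathbb E\min\{S_{vD},D\}}{vD},\qquad
\psi(a)=p^-(a)\frac{\mathbb E(S_{vD}-D)_+}{vD},
$$
with both equal to zero when $p^-(a)=0$. Then $g+\psi=r^-$. Write $\bar g$ and $\bar\psi$ for their total masses.

*Mean.* If $\bar r=0$, then $p^+=p^-$, no landing occurs, and $\mathbb E\nu=p^-=\kappa_t$. Suppose $\bar r>0$. Step 2 produces an action with law $p^--ug+u\bar g\,r^+/\bar r$. Also,
$$
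(S_{vD}-D)_+=\sum_{\ell=0}^{vD-1}\mathbf 1\{S_\ell\ge D\}\,\mathbf 1\{\text{test }\ell+1\text{ succeeds}\}.
$$
Taking expectations gives
$$
\psi(a)=r^-(a)\,\frac1{vD}\sum_{\ell=0}^{vD-1}\mathbb P(S_\ell\ge D).\tag{2}
$$
This is the probability that one repetition of step 3 is confirmed with $A^-=a$. Step 3 therefore adds $u(\bar\psi\,r^+/\bar r-\psi)$ in expectation. By Lemma 1,
$$
\mathbb E\nu=p^-+u(r^+-r^-)=\kappa_t.
$$

*Norm.* If $y_a>2/b$, part 2 of Lemma 1 gives
$$
\psi(a)\le r^-(a)\le2(p^-(a)-p^+(a))_+.
$$
If $y_a\le2/b=1/(6v)$, then
$$
\mathbb P(S_{vD}\ge D)\le\binom{vD}Dy_a^D\le(3vy_a)^D\le2^{-D}\le\frac1{2m},
$$
so (2) gives $\psi(a)\le p^-(a)/(12vm)$. Hence $\bar\psi\le2\delta+1/(12vm)$.

The number $H$ of confirmed trials is $\mathrm{Binomial}(v,\bar\psi)$, and $\|\nu\|_1\le1+2H\le3^H$. Thus
$$
\mathbb E\|\nu\|_1^2\le(1+8\bar\psi)^v\le\exp\Big(16v\delta+\frac2{3m}\Big).
$$

*Cost.* Let $C_a$ be the mean cost of a minus test at $a$, so that $1+\sum_ap^-(a)C_a=C^-\le2Kb$. The initial draw and tests in step 2 cost at most $vD\cdot2Kb$. Its landing occurs with probability $u\bar g\le v\bar r$ and so contributes at most $v\cdot2Kb$.

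In one repetition of step 3, the trial and the landing each contribute at most $2Kb$. Confirmation at $a$ begins with probability $p^-(a)y_a$ and uses at most $D/y_a$ tests on average. By Wald's identity it contributes at most $D\sum_ap^-(a)C_a\le D\cdot2Kb$. The total is at most
$$
2Kb\,v(2D+3)\le120Kv^2D.\qquad∎
$$

### A.3 Proof of Theorem 1

**Lemma A.1.** Suppose the vectors in a weighted path satisfy $\mathbb E\nu=\kappa_{t,e}(\cdot\mid x_{<e})$ and $\mathbb E\|\nu\|_1^2\le\exp(\Gamma_e(x_{<e}))$. Suppose also that $\sum_e\Gamma_e(x_{<e})\le\Gamma$ for every $x$. Then $\mathbb E[Wf(X)]=F(t)$ and $\mathbb E|W|^2\le\exp(\Gamma)$.

*Proof.* Given the past, the new weight factor times $\mathbf 1\{X_e=a\}$ has mean $\mathbb E\nu(a)$. Induction gives $\mathbb E[W\mathbf 1\{X=x\}]=\prod_e\kappa_{t,e}(x_e\mid x_{<e})$, which proves the first claim.

Let $W_e$ be the weight after event $e$. The process $|W_e|^2\exp(-\sum_{i\le e}\Gamma_i(X_{<i}))$ is a supermartingale starting at $1$. This proves the second claim. ∎

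*Mean.* Condition on $(\xi,X^0)$. Then $f$ is fixed and $|f|\le B$. For $k\le D$, the function $h(\varphi)=(v\sin\varphi)^k$ is a trigonometric polynomial of degree at most $D$. By (1),
$$
\mathbb E[\omega T^k]=2\varphi_0\,\mathbb Eh'(U)=h(\varphi_0)-h(-\varphi_0)=1-(-1)^k.
$$
Hence $\varepsilon_k=0$ for $k\le D$. Writing $F(t)=\sum_{k=0}^mF_kt^k$, Lemma A.1 gives
$$
\mathbb EY_1=\mathbb E[\omega F(T)]=F(1)-F(-1)-\sum_{k=D+1}^m\varepsilon_kF_k.
$$
Since $\mathbb EZ^l=\mathbf 1\{l=0\}$ for integers $l$, the same lemma gives
$$
\mathbb EY_2=\operatorname{Re}\mathbb E[\chi(Z)F(Z)]=\sum_{k=D+1}^m\varepsilon_kF_k.
$$
The measure $P^+-P^-$ has total mass zero. Therefore $Y_1+Y_2$ has conditional mean $\sum_x(P^+-P^-)(x)L^+(x)$. Given $\xi$, the mean of $Y_0$ is $\sum_xP^-(x)(L^+-L^-)(x)$. Adding these and averaging over $\xi$ proves unbiasedness.

*Second moment.* We have $|Y_0|\le L_fc$ and $|\omega|\le\pi D/v$. Lemmas 2 and A.1 give
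$$
\|Y_1\|_{L^2}\le\frac{\pi BD}v\exp\big(8vs+\tfrac13\big).
$$
For $k\ge1$, we have $|\varepsilon_k|\le2+\pi Dv^{k-1}\le6Dv^{k-1}$. Thus
$$
|\chi(Z)|\le\frac{6D\,2^{-D}}v\le\frac{3D}{mv}.
$$
Frequencies $\hat p$ from $l$ draws satisfy $\mathbb E\|\hat p-p\|_1^2\le K/l$, by Cauchy–Schwarz. The vector in step 3 has $\|\nu\|_1\le1+v\|\hat p^+-\hat p^-\|_1$. With $l=4Km^2v^2$, Minkowski's inequality gives
$$
(\mathbb E\|\nu\|_1^2)^{1/2}\le1+2v\delta_e+1/m.
$$
By Lemma A.1, the weight of that path has $L^2$ norm at most $\exp(2vs+1)$. The path is run with probability $m^{-2}$ and scaled by $m^2$, so
$$
\|Y_2\|_{L^2}\le m\cdot\frac{3D}{mv}\cdot B\exp(2vs+1).
$$
The stated bound follows because $\pi\exp(1/3)+3\exp(1)<13$.

*Cost.* The three steps use at most $m$, $120mKv^2D$ and $8mKv^2$ draws on average. The sum is at most $130mKv^2D$.

*Choice of $v$.* If $s\le1/8$ and $v=\lceil1/(8s)\rceil$, then $y=8vs$ lies in $[1,2]$. Hence $v\le1/(4s)$ and $\exp(8vs)/v=8s\exp(y)/y\le30s$. Substituting $s=Mc$ gives the last two bounds. ∎

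### A.4 Tilted kernels

Both lower bounds perturb the uniform kernels. Put $\sigma^2=(K-1)/K^2$ and
$$
z_a(a')=\frac{\mathbf 1\{a'=a\}-1/K}\sigma.
$$
Under the uniform law, $z_a$ has mean $0$ and variance $1$. Its log moment generating function $\lambda(t)=t^2/2+O(t^3)$ does not depend on $a$.

Fix $x\in\mathcal A^m$. For real $t$, give event $e$ the history-independent kernels
$$
p^\pm_{e,t}(a)=K^{-1}\exp\big(\pm tz_{x_e}(a)-\lambda(\pm t)\big).
$$
For small $|t|$ they satisfy Assumption 3. With $\mu=m\sqrt{K-1}$, the probability of the sequence $x$ itself is
$$
P_t^\pm(x)=K^{-m}\exp\big(\pm t\mu-m\lambda(\pm t)\big).\tag{3}
$$

Run a procedure with the loss $f$ held fixed. Let $N^\pm$ count its draws on each side, and let $N_e$ count its draws at event $e$. Let $S_{e,a}$ be the sum of $z_a$ over the plus draws at event $e$, minus the corresponding sum over the minus draws. Put $S_x=\sum_eS_{e,x_e}$. The likelihood ratio of the full record against $t=0$ is
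$$
R_t=\exp\big(tS_x-N^+\lambda(t)-N^-\lambda(-t)\big).
$$
The procedure stops almost surely and all action probabilities are positive. Hence $\mathbb E_tY=\mathbb E_0[YR_t]$ for every integrable function $Y$ of the record.

**Lemma A.2.** If $\mathbb E_0N<\infty$ and $\mathbb E_tY^2$ is bounded near $t=0$, then $\frac{d}{dt}\mathbb E_tY\big|_{t=0}=\mathbb E_0[YS_x]$.

*Proof.* Wald's identities give $\mathbb E_0S_x=0$ and $\mathbb E_0S_x^2=\mathbb E_0N$. Put $Q_t=R_t-1-\log R_t$. Since $\mathbb E_0R_t=1$, we have $t^{-2}\mathbb E_0Q_t\to\frac12\mathbb E_0S_x^2$.

On $\{N\le k\}$, the limits $(R_t-1)/t\to S_x$ and $Q_t/t^2\to S_x^2/2$ are uniform. It follows that
$$
t^{-2}\,\mathbb E_0[Q_t;N>k]\to\tfrac12\mathbb E_0[S_x^2;N>k].
$$
Now factor $R_t-1=(\sqrt{R_t}+1)(\sqrt{R_t}-1)$ and use $(\sqrt{R_t}-1)^2\le Q_t$. Cauchy–Schwarz gives
$$
\big|\mathbb E_0[Y(R_t-1);N>k]\big|^2\le2(\mathbb E_tY^2+\mathbb E_0Y^2)\,\mathbb E_0[Q_t;N>k].
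$$
So the part of the difference quotient on $\{N>k\}$ vanishes when $t\to0$ and then $k\to\infty$. The part on $\{N\le k\}$ tends to $\mathbb E_0[YS_x]$ under the same limits. ∎

### A.5 Proof of Theorem 2

*Part 1.* We may assume $\mathbb E_0N<\infty$. Apply Lemma A.2 to $\mathbf 1\{X^\pm=x\}$. Exact marginals and (3) give
$$
\mathbb E_0[S_x;X^\pm=x]=\pm\mu K^{-m}.
$$
Summing over $x$ yields $\mathbb E_0[S_{X^+}-S_{X^-}]=2\mu$.

We next show that exact marginals prevent the coupler from selecting sequences with unusually large $|S_x|$. Pointwise,
$$
\frac{R_t+R_{-t}-2}{t^2}\to S_x^2-N.
$$
Because $R-1\ge\log R$, the left side is at least $-N(\lambda(t)+\lambda(-t))/t^2\ge-2N$ for small $t$. Fatou's lemma and (3) therefore give
$$
\mathbb E_0[S_x^2-N;X^\pm=x]\le\frac{d^2}{dt^2}P_t^\pm(x)\Big|_{t=0}=K^{-m}(\mu^2-m).
$$
Summing over $x$ gives $\mathbb E_0S_{X^\pm}^2\le\mathbb E_0N+\mu^2$.

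The difference $S_{X^+}-S_{X^-}$ vanishes unless $X^+\ne X^-$. By Cauchy–Schwarz,
$$
2\mu\le\sqrt\zeta\cdot2\sqrt{\mathbb E_0N+\mu^2}.
$$
This rearranges to $\mathbb E_0N\ge\mu^2(1-\zeta)/\zeta$.

*Part 2.* At each event the ruin coupling has the correct marginals given both histories. Both trajectory laws are therefore exact. On a common prefix, Lemma 1 bounds the switch probability by
$$
\bar r\le\delta_e+\frac{K-1}{Kb}.
$$
Summing over the position of the first switch gives $\mathbb P(X^+\ne X^-)\le s+m(K-1)/(Kb)$. Take
$$
b=\Big\lceil\frac{m(K-1)}{K(\zeta-s)}\Big\rceil.
$$
Each event costs at most $C^-+C^+\le4+2K(b-1)$ draws on average, which gives the stated bound.

*Variance.* The variance is at most $4\,\mathbb P(X^+\ne X^-)$, so part 2 with $\zeta=V/4$ gives the upper bound. On uniform kernels, the average of the variance over all sign functions $f$ equals $2\,\mathbb P(X^+\ne X^-)$. Part 1 with $\zeta=V/2$ then gives $\mathbb EN\ge m^2(K-1)/V$. ∎

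### A.6 Proof of Theorem 3

**Lemma A.3.** Let $\gamma=2\log_2K$. On uniform kernels,
$$
\mathbb E\max_aS_{e,a}^2\le4K\gamma^2+6\gamma\,\mathbb EN_e.
$$

*Proof.* Note that $\gamma\ge2$ and $K^{1/\gamma}=\sqrt2$. For the running sums, put
$$
\Psi=\Big(\rho^\gamma+\sum_a|S_{e,a}|^\gamma\Big)^{1/\gamma},\qquad\rho=\frac{\sqrt2\,\gamma}\sigma.
$$
A draw at event $e$ changes each $S_{e,a}$ by an amount with conditional mean $0$, variance $1$ and absolute value at most $1/\sigma$. Let $\Psi'$ be the value after this draw. Conditionally on the past, Taylor's theorem gives
$$
\mathbb E\,\Psi'^{\,\gamma}\le\Psi^\gamma+\frac{\gamma^2}2\sum_a\big(|S_{e,a}|+1/\sigma\big)^{\gamma-2}.
$$
By the Hölder and Minkowski inequalities and $\Psi\ge\rho$, the sum is at most
$$
2\big(\Psi+\sqrt2/\sigma\big)^{\gamma-2}\le2(1+1/\gamma)^{\gamma-2}\Psi^{\gamma-2}\le6\Psi^{\gamma-2}.
$$
Jensen's inequality now gives
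$$
\mathbb E\,\Psi'^{\,2}\le\Psi^2(1+3\gamma^2/\Psi^2)^{2/\gamma}\le\Psi^2+6\gamma.
$$
Initially $\Psi^2=\rho^2\le4K\gamma^2$. Summing over the first $k$ draws and letting $k\to\infty$ with Fatou's lemma proves the claim. ∎

Let $Y$ be the output, and suppose $\mathbb EN\le\bar N<\infty$ throughout $\mathcal C(s)$. Its second moment is at most $V+4$ on the class and at most $V$ on uniform kernels. For each fixed $f$ and $x$, unbiasedness and Lemma A.2 give
$$
\mathbb E_0[YS_x]=\sum_{x'}f(x')\,\frac d{dt}(P_t^+-P_t^-)(x')\Big|_{t=0},
$$
where the tilt is the one indexed by $x$.

Now let the values of $f$ be independent fair signs. Multiply the identity by $f(x)$ and average over $f$. Only the term $x'=x$ survives, so (3) gives
$$
\mathbb E[YS_xf(x)]=2\mu K^{-m}.
$$
Let $\mathcal Q$ be the set of sequences whose loss was evaluated. Given the record, $f(x)$ is still a fair sign for each $x\notin\mathcal Q$. Summing over $x$ therefore gives
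$$
2\mu=\mathbb E\Big[Y\sum_{x\in\mathcal Q}f(x)S_x\Big]\le n\sqrt V\,\big(\mathbb E\max_xS_x^2\big)^{1/2}.
$$
Since $\max_xS_x^2\le m\sum_e\max_aS_{e,a}^2$, Lemma A.3 yields
$$
4m^2(K-1)\le n^2V\,m\,(4mK\gamma^2+6\gamma\bar N).
$$
We have $4(K-1)\ge2K$, and the hypothesis on $V$ says that $4\gamma^2\le1/(n^2V)$. Hence $6\gamma\bar N\ge mK/(n^2V)$.

The argument used the cost bound only on uniform kernels, and there are finitely many choices of $f$. One of these simulators therefore has the stated cost. ∎

### A.7 Proof of Corollary 1

Suppose $\hat g_k$ has the vector of central differences as its conditional mean and has total conditional variance at most $\mathcal V$. Under Assumption 1, Jin and Gao (2026, Appendix A.10) show that
$$
\min_{k<k_0}\mathbb E\|\mathcal G_\eta(\theta_k)\|^2\le\frac{8(J(\theta_0)-J_{\inf})}{\eta k_0}+\frac32dL_J^2c^2+6\mathcal V.
$$
With $n_0$ contributions per coordinate, Theorem 1 gives $\mathcal V\le dC_{\mathrm{AS}}^2/n_0$.

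Choose $k_0=\Theta(\epsilon^{-1})$, $c=\Theta(\sqrt{\epsilon/d})$ and $n_0=\Theta(dC_{\mathrm{AS}}^2/\epsilon)$ so that each term is at most $\epsilon/3$. For small $\epsilon$, we have $c\le c_0$ and $Mc\le1/8$. There are $dn_0k_0$ replications, and each uses at most $9mKD/(Mc)^2$ draws on average. ∎
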